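# Logarithmic Speedup: The Exact Cost of Integrating Communication Efficiency, Privacy, and Byzantine Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed learning systems such as ZenoPS combine short messages, local privacy, and a trusted validator that screens anonymous workers. This paper determines, with the exact leading constant, how much such a system can learn when each worker reports once. In dimension $d$, and for any fixed Byzantine fraction that can be tolerated at all, $m$ workers holding $s$ samples each are worth $N_w=2s\ln(m/d)/\Delta_*^2$ trusted samples. The constant $\Delta_*$ depends only on the Byzantine fraction, the message length, and the privacy level. Hence the linear speedup of fault-free training becomes logarithmic. We give (1) an attack that applies to every sequentially interactive protocol, (2) a score-based validation algorithm that matches it, also under a Byzantine majority, and (3) the resulting sharp error thresholds for mean estimation and smooth non-convex training. The results are information-theoretic, and the matching algorithm takes exponential time.

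**Keywords:** distributed; SGD; communication; Byzantine tolerance; privacy; minimax risk

## 1. Introduction

The purpose of training on many devices is to use more data than any one party holds. Three requirements work against this purpose. The messages must be short, they must protect the local data, and some of their senders may be malicious.

ZenoPS [1] addresses all three in one system. Anonymous workers send compressed and randomized updates, and a validator with a small trusted dataset decides which updates to apply. In its experiments, the system does much better than training on the validation data alone. Its convergence bounds, however, do not involve the number of workers. This leaves the central question open: *how much can a validated system learn from its workers?*

We answer this question for the cross-device setting, in which each of $m$ workers reports once. A worker holds $s$ samples, sends at most $B$ bits under $\xi$-local differential privacy (LDP), and is honest with probability $\alpha$. The validator has $N$ samples. For data of total variance $V$ in dimension $d$, and under the conditions of Section 5, the minimax squared error of mean estimation is

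$$
(1+o(1))\,\frac{V}{N+N_w},\qquad N_w=\frac{2s\ln(m/d)}{\Delta_*^2}. \tag{1}
$$

Here $\Delta_*=\Delta_*(\alpha,B,\xi)$ is the *masking radius* of Section 3.5. For training with a small validator, $V/N_w$ is a sharp threshold for the squared gradient norm. This law has the following consequences:

- **The speedup is logarithmic.** Without failures, and for fixed $B$ and $\xi$, the workers are worth on the order of $sm/d$ samples [7–9]. Any fixed Byzantine fraction, however small, replaces $m/d$ by its logarithm.
- **A small validator is enough.** The workers can be worth more than the validation set by a factor of nearly $d$.
- **Bits and privacy form one budget.** When $\kappa=\min\{B\ln2,\xi\}$ is large, $N_w\sim4s\kappa\ln(m/d)/\ln^2(1/\alpha)$.

This paper makes three contributions:

- We prove a non-asymptotic lower bound for every message length and privacy level. It allows arbitrary local computation and unlimited adaptivity of the server.
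- We give an algorithm that attains the bound under moment assumptions alone.
- We evaluate the constant for one-bit messages, for privacy alone, and for large budgets.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 describes the algorithm and the attack. Section 5 states the theorems, whose proofs are in Appendix A. Section 6 concludes.

## 2. Related Work

Validation against trusted data is used in Zeno [2], FLTrust [3], and ZenoPS [1]. The authors of [4] introduced semi-verified learning, in which untrusted data produce a list and trusted data select from it. We follow this pattern. The authors of [5] obtained dimension-free rates for distributed learning with an arbitrary number of attackers. Both works assume unrestricted messages. The authors of [6] showed that aggregation without history has an error floor. Estimation under communication and privacy constraints, without failures, is treated in [7–10]. Our ranking channel generalizes the encoder of [10].

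The closest lower bound is in [11]. For non-interactive LDP frequency estimation, its authors hide a random perturbation behind the malicious messages, and obtain a manipulation error with a factor $\sqrt{d/\log m}$. We borrow this masking idea. Their upper bound does not have the logarithm. In our model, the logarithm is present in the true answer, and we find its argument and its constant for interactive protocols. Manipulation of short messages is also studied in [12,13].

Related phenomena are known for unrestricted messages. The authors of [14] showed that long lists give high accuracy for Gaussian means. In a model of missing data, the authors of [15] showed that error $\rho$ requires $de^{\Theta(1/\rho^2)}$ samples.

The masking radius is defined through a form of maximal leakage [16]. Our lower bound is inspired by the decomposition of a measure into concentrated pieces in [17]. It also uses the entropic form of the van Trees inequality [18] and the Herbst argument [19].

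## 3. Preliminaries

### 3.1. Notations

Table 1 lists the notation. All norms are Euclidean, and $Z$ denotes a standard Gaussian vector.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $d,\ m$ | Dimension and number of workers |
| $s,\ N$ | Samples per worker and total validation samples |
| $\alpha\in(0,1)$ | Probability that a worker is honest |
| $B\ge1,\ \xi>0$ | Bits per message and privacy level; at most one is infinite |
| $\kappa,\ M,\ \ell$ | $\kappa=\min\{B\ln2,\xi\}$, $M=\ln(m/d)$, $\ell=M+\kappa$ |
| $V,\ \sigma^2$ | Total and directional variance of one stochastic gradient |
| $d_e$ | Effective dimension $V/\sigma^2$, with $d_e\le d$ |
| $\Phi$ | Standard normal distribution function |

### 3.2. Problem Formulation

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$, starting at $x_0=0$. All honest samples are independent draws from $\mathcal D$. Mean estimation is the case $f(x;z)=\frac12\|x-z\|^2$, whose minimizer is $\theta=\mathbb Ez$.

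### 3.3. Communication and Privacy

**Definition 1 (Protocol).** *A channel $W$ with a finite output alphabet is admissible if it has at most $2^B$ outputs and $W(y|x)\le e^\xi W(y|x')$ for all $y,x,x'$. An infinite parameter removes the corresponding constraint.*

*A protocol consists of $m$ worker steps and $N$ validation steps, in an order fixed in advance. In a worker step, the server uses the history and fresh randomness to choose an admissible channel. A new worker applies this channel to its $s$ samples. In a validation step, a fresh trusted sample joins the history.*

The downlink is unrestricted. A channel may include any number of local SGD steps and any compressor. Since each worker reports once, $\xi$-LDP protects its whole dataset over the whole run.

### 3.4. Byzantine Failures

**Definition 2 (Threat model).** *Each worker is honest with probability $\alpha$, independently of everything else. Otherwise, an adversary chooses its message. The adversary knows $\mathcal D$, the history, and the channels, data, and messages of all workers contacted in the same round. It does not know future randomness or future samples.*

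This models a server that samples from a large anonymous population. Theorem 1 also covers a validation set that is kept secret and reused.

### 3.5. The Masking Radius

**Definition 3.** *Let*

$$
\mathcal L(\Delta)=\sup\sum_y\mathbb E\,W(y\,|\,v_y+Z),\qquad \Delta_*=\inf\{\Delta:\mathcal L(\Delta)>1/\alpha\}.
$$

*The supremum is over all dimensions $p$, admissible channels $W$ on $\mathbb R^p$, and vectors $v_y$ with $\|v_y\|\le\Delta$.*

The adversary can turn an honest message law $P$ into a law $Q$ exactly when $Q\ge\alpha P$. Thus $\alpha\mathcal L(\Delta)\le1$ says that, for every admissible channel, all Gaussian means in a ball of radius $\Delta$ can be made to produce the same message law.

## 4. Methodology

### 4.1. Communication Reduction and Privacy Preservation

**Definition 4 (Ranking channel).** *Fix unit vectors $e_1,\dots,e_K\in\mathbb R^p$ with $K\le2^B$. Fix numbers $0\le c_y\le C_y\le1$ with $\sum_yc_y\le1\le\sum_yC_y$, and with $C_y\le e^\xi c_y$ if $\xi<\infty$. On input $x$, first give probability $c_y$ to each symbol $y$. Then distribute the remaining mass in decreasing order of $\langle e_y,x\rangle$, up to the caps $C_y$. Ties are broken by index.*

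A ranking channel is admissible and is invariant under positive rescaling of its input. Randomized response on the highest-ranked symbol is a special case.

### 4.2. Byzantine Tolerance

Algorithm 1 maps each message to a vector. It scores a direction by counting the vectors that lie far out along that direction. Byzantine workers can add to such a count but cannot subtract from it. Therefore the gradient direction is flagged once the honest contribution alone exceeds the background rate. The adversary can also cause false flags, but only in a limited number of nearly uncorrelated directions. The validator chooses among the flagged directions by an inner-product score.

The inputs are a ranking channel, a threshold $t>0$, a slack $\eta\le1/20$, a target $\epsilon$, a round limit $T$, a failure probability $\delta$, and the smoothness constant $L$. Set

$$
\tau=1-\Phi(t),\quad r=\Big\lceil\frac1\eta\ln\frac K{\eta\tau}\Big\rceil,\quad \zeta=r^{-2},\quad k=\Big\lceil\frac{2r}{\eta\tau}\Big\rceil,
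$$

$$
D=d\ln(5r^2)+\ln\frac{3T}\delta,\qquad n=\Big\lceil\frac{18r^2D}\tau\Big\rceil .
$$

Fix a $\zeta/2$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(5r^2)^d$. Call a subset of $\mathcal N$ *separated* if its distinct elements have inner products at most $\zeta$.

**Algorithm 1** Tail-count validation. Start at $x=0$ and repeat for at most $T$ rounds.

1. **Server:** Send $x$ and independent standard Gaussian matrices $U_i\in\mathbb R^{p\times d}$ to $n$ new workers.
2. **Worker $i$ (honest):** Compute the average gradient $g_i$ of the $s$ local samples at $x$. Send $y_i\sim W(\cdot\,|\,U_ig_i)$.
3. **Server:** Flag $w\in\mathcal N$ if $\langle U_i^\top e_{y_i},w\rangle\ge t$ for at least $(1+10\eta)\tau n$ indices $i$. Send a maximal separated set of flagged directions to the validator.
4. **Validator:** Draw $\lceil8\ln(3kT/\delta)\rceil$ groups of $\lceil256\sigma^2/(\zeta\epsilon)^2\rceil$ fresh samples. For each listed $w$, let $\hat a_w$ be the median of the group means of $\langle w,\nabla f(x;z)\rangle$.
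5. **Validator:** If no listed $w$ has $\hat a_w\ge3\zeta\epsilon/8$, stop and output $x$. Otherwise, take the $w$ with the largest score and set $x\leftarrow x-\hat a_ww/L$.

### 4.3. The Attack

The attack tries to make the law of each message independent of $\theta$. This succeeds, except with probability $d/m$, while the posterior of $\theta$ is concentrated. The difficulty is that the rare failures change the posterior, and an adaptive server may use this to provoke further failures.

We deal with this by letting the adversary disclose information deliberately. When concentration fails, there is a signal whose Shannon information is large relative to its Fisher information. Stam's inequality limits the total supply of such signals over the whole run. Charging the failures against this supply gives the sharp bound for any number of rounds.

## 5. Theoretical Analysis

### 5.1. Assumptions

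**Assumption 1 (Smoothness).** *$F$ is $L$-smooth and $F(0)-\inf F\le\Gamma$. Also, $\|\nabla F\|^2\ge2\mu(F-\inf F)$ for some $\mu\in[0,L]$. The choice $\mu=0$ gives the general non-convex case.*

**Assumption 2 (Variance).** *For every $x$, the noise $\varepsilon=\nabla f(x;z)-\nabla F(x)$ has mean zero and satisfies $\mathbb E\|\varepsilon\|^2\le V$, $\operatorname{Cov}(\varepsilon)\preceq\sigma^2I$, and $\mathbb E\|\varepsilon\|^4\le CV^2$, for a fixed $C\ge3$.*

**Assumption 3 (Scaling).** *We let $d\to\infty$ and $m/d\to\infty$ with $\alpha$ fixed. Either (a) $B$ and $\xi$ are fixed and $\Delta_*<\infty$, or (b) $\kappa\to\infty$.*

**Assumption 4 (For upper bounds only).** *$s\to\infty$, $d_e/\ell^2\to\infty$, and $\ln\ell=o(M)$.*

### 5.2. The Cost of Compression and Privacy

**Proposition 1 (Masking radius).** *The function $\mathcal L$ is strictly increasing, and $\mathcal L(\Delta)\le e^{\Delta\sqrt{2\kappa}}$. Moreover:*

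*(a) If $B=1$, then $\mathcal L(\Delta)=1+\tanh(\xi/2)\,(2\Phi(\Delta)-1)$.*

*(b) If $B=\infty$, then*
$$
\mathcal L(\Delta)=\max_{t\in\mathbb R}\frac{1+(e^\xi-1)\Phi(t+\Delta)}{1+(e^\xi-1)\Phi(t)}.
$$

*(c) If $\kappa\to\infty$ with $\alpha$ fixed, then $\Delta_*\sim\ln(1/\alpha)/\sqrt{2\kappa}$.*

For example, one-bit messages without privacy and 20% Byzantine workers give $\Delta_*=\Phi^{-1}(0.625)$, so $N_w\approx19.7\,s\ln(m/d)$. By part (c), $\Delta_*$ is finite for every $\alpha>0$ once $\kappa$ is large enough.

### 5.3. The Limit of Byzantine Tolerance

**Theorem 1 (Lower bound for all protocols).** *Let $m\ge d$, $\eta\in(0,1/2]$, and $\Delta>0$ satisfy $\alpha\mathcal L(\Delta)\le(1-\eta)^2$. Put*

$$
a=\max\left\{\frac{(\sqrt{2M}+2/\eta)^2}{\Delta^2},\ \frac{36(\kappa+\ln(1/\eta))}{(1-\alpha)\eta^4}\right\}.
$$

*Take any $N_0\ge(1+4\eta)sa$. Let $\theta$ be centered Gaussian with covariance $\frac V{dN_0}I$, and let $\mathcal D$ be Gaussian with mean $\theta$ and covariance $\frac VdI$. For every protocol, there is an adversary such that every estimator $\hat\theta$ satisfies*

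$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac V{N_1},\qquad I(\theta;\hat\theta)\le\frac d2\ln\frac{N_1}{N_0},\qquad N_1=N_0+N+\eta sa .
$$

*If the server holds all validation samples from the start and keeps them secret, the same bounds hold with $N_1=(\sqrt{N_0}+\sqrt{N+\eta sa})^2$.*

The bound applies to messages of any length, including a fixed fraction of the model size. Secrecy and reuse of the validation set can improve (1) by at most a factor of two, and give no asymptotic gain when $N=o(N_w)$.

### 5.4. Convergence

Let $\epsilon_*^2=V/N_w$, and let

$$
\chi=1+\min\Big\{\frac{L\Gamma}{\epsilon_*^2},\ \frac L\mu\ln\Big(e+\frac{\mu\Gamma}{\epsilon_*^2}\Big)\Big\}.
$$

This is the usual iteration bound for exact gradient descent. The second entry is infinite when $\mu=0$.

**Theorem 2 (Sharp threshold for training).** *Under Assumptions 1–3, fix $c\in(0,1)$.*

*(a) Suppose that Assumption 4 holds, $\ln\chi=o(M)$, $\ln(1/\delta)=O(\ell)$, and $N\ge\ell^{10}\chi(1+N_w/d_e)$. For large $d$, Algorithm 1 with suitable parameters uses at most $m$ workers and $O(\ell^9\chi(1+N_w/d_e))$ validation samples. Against every adversary, with probability at least $1-\delta$, its output satisfies*

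$$
\|\nabla F(\hat x)\|^2\le(1+c)\,\epsilon_*^2 .
$$

*(b) Suppose that $N=o(N_w)$ and $L\Gamma\ge\epsilon_*^2$. For every protocol, there are a quadratic instance and an adversary such that*

$$
\Pr\big[\|\nabla F(\hat x)\|^2\le(1-c)\,\epsilon_*^2\big]\to0 .
$$

The two conditions on $N$ are compatible whenever $\ell^{10}\chi=o(\min\{N_w,d_e\})$. For instance, take fixed $B$, $\xi$, and $L/\mu$, with $m=d^2$, $s=d_e=d$, and $\mu\Gamma/\epsilon_*^2$ polynomial in $d$. Then polylogarithmically many validation samples give the accuracy of $\Theta(d\ln d)$ trusted samples.

### 5.5. The Exact Minimax Risk

Let $\mathfrak R$ be the minimax value of $\mathbb E\|\hat\theta-\theta\|^2$ in mean estimation. The infimum is over protocols. The supremum is over adversaries and over distributions satisfying Assumption 2 with $\|\theta\|\le R$.

**Theorem 3 (Exact risk).** *Under Assumptions 2–4, suppose that $V/s\le R^2\le e^{O(\ell)}V/s$ and $N\ge\ell^{11}(1+N_w/d_e)$. Then*

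$$
\mathfrak R=(1+o(1))\,\frac V{N+2s\ln(m/d)/\Delta_*^2}.
$$

*The lower bound requires only Assumptions 2 and 3 and $R^2\ge V/s$.*

## 6. Conclusions

We have determined how much a validated system can learn from workers whose messages are short, private, and possibly malicious. Each worker population is equivalent to a definite number of trusted samples. This number grows logarithmically with the population, and the three constraints enter through one constant.

Several questions remain open. Algorithm 1 searches an exponentially large net, and we do not know whether polynomial time suffices. Our upper bound requires $\kappa=(m/d)^{o(1)}$, so for larger budgets only the lower bound is proved. The constant is asymptotic, and the lower-order terms may be large at practical sizes. Finally, workers that report repeatedly and keep state, as in the error reset of [1], are outside our model.

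## Appendix A. Proofs

We use the following standard facts.

- **Entropy power [20].** For a random vector $X\in\mathbb R^d$ with density $p$ and entropy $h$, put $\mathsf N(X)=e^{2h/d}/(2\pi e)$. Then $\mathbb E\|X-x\|^2\ge d\,\mathsf N(X)$ for every $x$. Stam's inequality states that $\mathsf N(X)\,\mathbb E\|\nabla\ln p(X)\|^2\ge d$. The entropy power inequality gives $\mathsf N(X+\sqrt vZ)\ge\mathsf N(X)+v$ for independent $Z$. By Jensen's inequality, all three also hold for conditional entropy.
- **Slepian's inequality [21].** For jointly Gaussian standard variables, $\Pr[X_j\ge t_j\ \forall j]$ does not decrease when the correlations increase.
- **Hypercontractivity [22].** For $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$ and $r\ge1$, we have $\|T_\rho f\|_r\le\|f\|_{1+\rho^2(r-1)}$ in the Gaussian norms.

### A.1. The Masking Radius

**Lemma A1.** *In Definition 3, it suffices to take ranking channels with $v_y=\Delta e_y$. For a ranking channel, $W(y|x+be_y)$ is nondecreasing in $b$.*

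**Proof.** By adding coordinates that $W$ ignores, we may assume $v_y=\Delta e_y$ with $\|e_y\|=1$. A change of measure gives

$$
\sum_y\mathbb EW(y|v_y+Z)=\mathbb E\sum_yW(y|Z)\,\Lambda_y,\qquad \Lambda_y=e^{\Delta\langle e_y,Z\rangle-\Delta^2/2}. \tag{A1}
$$

Let $c_y=\inf_xW(y|x)$ and $C_y=\sup_xW(y|x)$. Every vector $W(\cdot|x)$ lies in the polytope $\mathcal P=\{q:c_y\le q_y\le C_y,\ \sum_yq_y=1\}$. The ranking channel maximizes the integrand of (A1) pointwise over $\mathcal P$.

For the second claim, moving $x$ along $e_y$ cannot decrease $\langle e_y-e_{y'},x\rangle$. Hence the set of symbols ranked above $y$ can only shrink. □

**Proof of Proposition 1.** Admissibility implies $\sum_yC_y\le e^\kappa$, where $C_y=\sup_xW(y|x)$. Put $P_y=\mathbb EW(y|Z)$. For $b>1$, two applications of Hölder's inequality bound (A1) by

$$
e^{(b-1)\Delta^2/2}\sum_yC_y^{1/b}P_y^{1-1/b}\le e^{(b-1)\Delta^2/2+\kappa/b}.
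$$

Taking $b=1+\sqrt{2\kappa}/\Delta$ gives $\mathcal L(\Delta)\le e^{\Delta\sqrt{2\kappa}}$.

(a) The two privacy constraints bound the oscillation of $W(1|\cdot)$ by $\tanh(\xi/2)$. The laws of $v_1+Z$ and $v_2+Z$ are at total variation distance at most $2\Phi(\Delta)-1$. Randomized response on a sign attains both bounds.

(b) Write $W(y|x)=c_y(1+(e^\xi-1)\phi_y(x))$ with $0\le\phi_y\le1$. If $\mathbb E\phi_y(Z)=\Phi(t)$, the Neyman–Pearson lemma gives $\mathbb E\phi_y(v_y+Z)\le\Phi(t+\Delta)$. Since $\sum_yP_y=1$, this proves the upper bound.

For the converse, let $e_y$ be the standard basis of $\mathbb R^K$, and let all $c_y$ be equal. Let $\phi_y(x)$ indicate that $x_y$ is among the $\lfloor K\Phi(t)\rfloor$ largest coordinates. As $K\to\infty$, the cutoff converges in probability to $-t$, so $\mathbb E\phi_y(\Delta e_y+Z)\to\Phi(t+\Delta)$. The ratio in (b) tends to one as $t\to\pm\infty$, so its maximum is attained.

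(c) Take $K=\lfloor e^\kappa/\kappa\rfloor$ and the standard basis. Apply randomized response with parameter $\kappa$ to the largest coordinate. This reports the maximizer with probability $e^\kappa/(e^\kappa+K-1)\to1$. Hence, for $Y\sim W(\cdot|Z)$,

$$
\langle e_Y,Z\rangle/\sqrt{2\kappa}\to1\quad\text{in probability}. \tag{A2}
$$

By (A1) and Fatou's lemma, $\liminf\mathcal L(b/\sqrt{2\kappa})\ge e^b$ for each fixed $b>0$. Together with the upper bound, this proves (c).

It remains to prove strict monotonicity. For $B=\infty$, it follows from (b). For finite $B$, Lemma A1 gives $\mathcal L(\Delta)=\sup\mathbb E\varphi(\Lambda)$, where $\varphi(\Lambda)=\max_{q\in\mathcal P}\langle q,\Lambda\rangle$. We may take $p=K=2^B$. The parameters $(e_y,c_y,C_y)$ then range over a compact set, and the objective is continuous. Thus the supremum is attained.

For $\Delta>0$, part (a) gives $\mathcal L(\Delta)>1$, so the optimal $\mathcal P$ is not a single point. It follows that $\varphi$ is not affine on the positive orthant. Otherwise, homogeneity would give $\sum_y\max_{\mathcal P}q_y=\varphi(\mathbf 1)=1$, which forces $\mathcal P$ to be a point.

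For $\Delta'>\Delta$, append to each $v_y$ a component of length $\sqrt{\Delta'^2-\Delta^2}$ in its own new coordinate. This multiplies the $\Lambda_y$ by independent mean-one lognormal variables. These have full support, so Jensen's inequality is strict, and $\mathcal L(\Delta')>\mathcal L(\Delta)$. □

### A.2. The Lower Bound

**Lemma A2 (One masking step).** *Let $\eta,\Delta,a$ be as in Theorem 1. Suppose that an honest worker applies an admissible channel $W$ to $\theta+Z$, and that $\theta$ has an arbitrary density $\pi$. There are a Byzantine reply and an auxiliary signal $Y'$ with the following properties. The signal is conditionally independent of the received message $Y$ given $\theta$, the log-likelihoods are Lipschitz in $\theta$, and*

$$
\mathcal J:=\mathbb E\|\nabla_\theta\ln\Pr[Y,Y'|\theta]\|^2\le\frac{\eta^4ad}{2m}+2(1+3\eta)\,a\,I(\theta;Y,Y').
$$

*Moreover, $\mathcal J$ is bounded uniformly in $W$ and $\pi$.*

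**Proof.** Put $P_y(\theta)=\mathbb EW(y|\theta+Z)$ and $C_y=\sup_xW(y|x)$, and discard the symbols with $C_y=0$. All gradient bounds below hold almost everywhere.

The vector $\nabla\ln P_y(\theta)$ is the mean of $Z$ given the honest output $y$. This conditional law has relative entropy at most $\ln(C_y/P_y)$ from the standard Gaussian. A law with mean $v$ has relative entropy at least $\|v\|^2/2$ from the standard Gaussian. Using Jensen's inequality and $\sum_yC_y\le e^\kappa$ for the second bound, we get

$$
\|\nabla\ln P_y\|^2\le2\ln\frac{C_y}{P_y},\qquad\sum_y\frac{\|\nabla P_y\|^2}{P_y}\le2\kappa. \tag{A3}
$$

Terms with $P_y\equiv0$ are omitted.

*Step 1: the reference law.* Let $P_y^*(\theta)=\sup_{\|v\|\le\Delta}P_y(\theta+v)$. Then $\sum_yP^*_y\le\mathcal L(\Delta)$. Hence there is a probability vector $Q$ with

$$
Q_y\ge\frac\alpha{1-\eta}\mathbb E_\pi P_y^*+\eta e^{-\kappa}C_y .
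$$

By Markov's inequality, the closed set $A_y=\{\theta:\alpha P_y^*(\theta)\le Q_y\}$ has $\pi(A_y)\ge\eta$. Define

$$
D_y=\min\{\operatorname{dist}(\theta,A_y),\Delta\},\qquad\bar Q_y=\max\{Q_y,\alpha P_y\},\qquad\omega=\sum_y\bar Q_y\mathbf 1\{\bar Q_y>Q_y\}\le1 .
$$

Put $G^2=2(\kappa+\ln(1/\eta))$. On the open set $\{\bar Q_y>Q_y\}$, we have $D_y=\Delta$, and (A3) gives $\|\nabla\ln\bar Q_y\|\le G$. Outside this set, $\nabla\bar Q_y=0$.

*Step 2: the reply.* A Byzantine worker sends $y$ with probability proportional to $\bar Q_y-\alpha P_y$. Put $o=\sum_y(\bar Q_y-Q_y)$ and $\beta=(1-\alpha)/(1-\alpha+o)$. The received message then has the law

$$
q_y=\beta\bar Q_y+(1-\beta)\alpha P_y .
$$

We have $o\le\omega$, $\|\nabla o\|\le G\omega$, and

$$
\nabla q_y=\beta\nabla\bar Q_y+(1-\beta)\alpha\nabla P_y+(\bar Q_y-\alpha P_y)\nabla\beta .
$$

For these three terms, bound $q_y$ from below by $\beta\bar Q_y$, by $(1-\beta)\alpha P_y$, and by $\beta(\bar Q_y-\alpha P_y)$, respectively. Also use $\sum_y(\bar Q_y-\alpha P_y)=(1-\alpha)/\beta$ and $\nabla\beta=-\beta^2\nabla o/(1-\alpha)$. This gives

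$$
\sum_y\frac{\|\nabla q_y\|^2}{q_y}\le3\Big(G^2\omega+\frac{2\kappa\omega}{1-\alpha}+\frac{G^2\omega^2}{1-\alpha}\Big)\le\frac{9G^2\omega}{1-\alpha}\le\frac{\eta^4a}2\,\omega. \tag{A4}
$$

*Step 3: a dichotomy.* Let $p_y=\mathbb E_\pi[\bar Q_y\mathbf 1\{\bar Q_y>Q_y\}]$, so that $\mathbb E_\pi\omega=\sum_yp_y$. Put $\lambda_0=\eta\sqrt a$ and $\lambda_1=a\Delta$, and note that $G\le\lambda_0\le\lambda_1$. Define

$$
f_{y,\lambda}=\frac{\bar Q_y}{Q_y}e^{\lambda D_y},\qquad\psi_y(\lambda)=\ln\mathbb E_\pi f_{y,\lambda},\qquad\pi_{y,\lambda}=e^{-\psi_y(\lambda)}f_{y,\lambda}\,\pi .
$$

Call $y$ *exceptional* if $\mathrm{KL}(\pi_{y,\lambda}\|\pi)\ge\lambda^2/(2a)$ for some $\lambda\in[\lambda_0,\lambda_1]$. In that case, let $\lambda_y$ be the least such value.

Suppose that $y$ is not exceptional. Since $f_{y,\lambda}=1$ on $A_y$, Pinsker's inequality at $\lambda_0$ gives

$$
e^{-\psi_y(\lambda_0)}\pi(A_y)\ge\pi(A_y)-\eta/2\ge\pi(A_y)/2 .
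$$

Thus $\psi_y(\lambda_0)\le\ln2$. Since $\bar Q_y\ge Q_y$, we also have, on $[\lambda_0,\lambda_1]$,

$$
\lambda^2(\psi_y/\lambda)'=\lambda\psi_y'-\psi_y\le\mathrm{KL}(\pi_{y,\lambda}\|\pi)\le\frac{\lambda^2}{2a}.
$$

Integration yields $\psi_y(\lambda_1)\le\sqrt a\Delta/\eta+a\Delta^2/2$. On the other hand, $e^{\psi_y(\lambda_1)}\ge(p_y/Q_y)e^{a\Delta^2}$. Since $\sqrt a\Delta\ge\sqrt{2M}+2/\eta$, we conclude that

$$
p_y\le Q_y\exp\big(-a\Delta^2/2+\sqrt a\Delta/\eta\big)\le Q_y\,d/m. \tag{A5}
$$

*Step 4: the signal.* For each exceptional $y$, let $Y'=y$ with probability

$$
\nu_y(\theta)=\tfrac\eta2\,\bar Q_y(\theta)\,e^{\lambda_y(D_y(\theta)-\Delta)} .
$$

Otherwise, let $Y'$ be a null symbol. This is well defined, because $\sum_y\bar Q_y\le2$ gives $\sum_y\nu_y\le\eta$. Put $S=\sum_y\lambda_y^2\,\mathbb E_\pi\nu_y$, where the sum is over the exceptional symbols. The posterior given $Y'=y$ is $\pi_{y,\lambda_y}$, so

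$$
I(\theta;Y,Y')\ge I(\theta;Y')\ge S/(2a). \tag{A6}
$$

By Step 1, at most one of $\bar Q_y$ and $D_y$ has a nonzero gradient at almost every point. Hence $\|\nabla\ln\nu_y\|\le\lambda_y$. Applying Cauchy–Schwarz to the null symbol shows that the expected Fisher information of $Y'$ is at most $S/(1-\eta)$.

For exceptional $y$, we have $p_y\le(2/\eta)\mathbb E_\pi\nu_y$. With (A5) and $\lambda_y\ge\lambda_0$, this gives $\mathbb E_\pi\omega\le d/m+2S/(\eta^3a)$. The Fisher informations of $Y$ and $Y'$ add, so (A4) yields

$$
\mathcal J\le\frac{\eta^4ad}{2m}+\Big(\eta+\frac1{1-\eta}\Big)S\le\frac{\eta^4ad}{2m}+(1+3\eta)S .
$$

Now apply (A6). The uniform bound follows from $S\le\eta\lambda_1^2$. Finally, each likelihood is Lipschitz and bounded away from zero, so its logarithm is Lipschitz. □

**Proof of Theorem 1.** Rescale so that $V=sd$. A worker's sample mean is then $\theta+Z$, and a validation sample is $\theta+\sqrt sZ$. The worker's residuals are independent of its sample mean, and their law does not depend on $\theta$. Averaging over them turns its channel into an admissible channel on the sample mean.

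At each worker step, the adversary applies Lemma A2, with $\pi$ equal to the current posterior of $\theta$. It draws $Y'$ whether or not the worker is honest. We include $Y'$ in the history, which can only help the estimator. Let $\mathcal J_{\rm tot}$ and $\mathcal I_{\rm tot}$ be the expected sums of the Fisher and mutual informations in the lemma. Both are finite, and

$$
\mathcal J_{\rm tot}\le\eta^4ad/2+2(1+3\eta)a\,\mathcal I_{\rm tot}. \tag{A7}
$$

Let $u=1/\mathsf N(\theta\,|\,\text{history})$. Initially, $u=u_0:=N_0/s$. The score of the final posterior is the prior score plus one score for each step. Each step's score has mean zero given $\theta$ and the past, so these terms are orthogonal. Stam's inequality therefore gives

$$
u_{\rm end}\le\bar u:=u_0+N/s+\mathcal J_{\rm tot}/d. \tag{A8}
$$

A step with conditional mutual information $I$ multiplies $u$ by $e^{2I/d}$. Hence a worker step increases $u$ by at least $2u_0I/d$. In a validation step, the entropy power inequality gives $e^{2I/d}\ge1+1/(su)$, so $u$ increases by at least $1/s$. Thus

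$$
u_{\rm end}\ge u_0+N/s+2u_0\mathcal I_{\rm tot}/d .
$$

Comparison with (A8) gives $2u_0\mathcal I_{\rm tot}\le\mathcal J_{\rm tot}$. Substitute this into (A7), and use $u_0\ge(1+4\eta)a$. We obtain

$$
\mathcal J_{\rm tot}\le\frac{1+4\eta}\eta\cdot\frac{\eta^4ad}2\le\eta ad .
$$

Therefore $u_{\rm end}\le N_1/s$. The risk is at least $d/u_{\rm end}$, and the history carries information $\frac d2\ln(u_{\rm end}/u_0)$ about $\theta$. This proves both bounds.

If the validation set is secret, let $\pi$ be the posterior given only the announced channels, the messages, and the signals. Inequality (A7) then holds with the mutual informations conditioned on this public history. Inequality (A8) still holds for the full history. By the chain rule and data processing,

$$
\mathcal I_{\rm tot}\le\tfrac d2\ln(\bar u/u_0)\le d\big(\sqrt{\bar u/u_0}-1\big).
$$

Hence $\bar u\le u_0+N/s+\eta a+2\sqrt{u_0\bar u}-2u_0$. This is $(\sqrt{\bar u}-\sqrt{u_0})^2\le N/s+\eta a$, which gives the second value of $N_1$. □

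Under Assumption 3, we apply Theorem 1 as follows. Fix $\gamma\in(0,1)$ and take $\Delta=(1-\gamma)\Delta_*$. By Proposition 1, $\alpha\mathcal L(\Delta)$ is eventually bounded away from one, and $(1+\kappa)\Delta^2=O(1)$. Thus every sufficiently small fixed $\eta$ is allowed, and

$$
sa=(1+o(1))(1-\gamma)^{-2}N_w,\qquad a\to\infty. \tag{A9}
$$

The Gaussian distributions in Theorem 1 satisfy Assumption 2.

### A.3. Analysis of Algorithm 1

Say that a vector $u$ *hits* $w$ if $\langle u,w\rangle\ge t$.

**Lemma A3 (Honest hits).** *Fix $g\ne0$ and a unit vector $w$. Let $U$ be a standard Gaussian matrix and $Y\sim W(\cdot|Ug)$, for a ranking channel $W$. The probability that $U^\top e_Y$ hits $w$ is a nondecreasing function $H(\rho)$ of $\rho=\langle g,w\rangle/\|g\|$.*

*Under Assumption 3, let $\Delta=(1+\gamma)\Delta_*$ for a fixed $\gamma>0$, and let $t\to\infty$. There are ranking channels with $\ln K=O(1+\kappa)$ such that $\liminf\alpha H(\Delta/t)/\tau>1$.*

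**Proof.** The vectors $X=Ug/\|g\|$ and $X'=Uw$ are standard Gaussians with correlation $\rho$. Write $X_y=\langle e_y,X\rangle$ and $X'_y=\langle e_y,X'\rangle$. The component of $X$ orthogonal to $e_y$ is independent of $(X_y,X_y')$. Thus

$$
H(\rho)=\sum_y\mathbb E\big[\phi_y(X_y)\mathbf 1\{X_y'\ge t\}\big],\qquad\phi_y(b)=\mathbb E[W(y|X)\,|\,X_y=b].
$$

Each $\phi_y$ is nondecreasing by Lemma A1. Slepian's inequality, applied to its level sets, shows that $H$ is nondecreasing.

Conditioning on $(X,Y)$ gives

$$
H(\rho)=\mathbb E\Big[1-\Phi\Big(\frac{t-\rho X_Y}{\sqrt{1-\rho^2}}\Big)\Big].
$$

For $\rho=\Delta/t$, the argument of $\Phi$ is $t-(\Delta X_Y-\Delta^2/2+o(1))/t$, uniformly for bounded $\Delta$ and $\Delta X_Y$. Also, $(1-\Phi(t-b/t))/\tau\to e^b$, locally uniformly in $b$.

In case (a) of Assumption 3, choose a fixed ranking channel for which (A1) exceeds $1/\alpha$. Fatou's lemma gives $\liminf H/\tau\ge\mathbb Ee^{\Delta X_Y-\Delta^2/2}>1/\alpha$. In case (b), use the channel in (A2). Then $\Delta\to0$ and $\Delta X_Y\to(1+\gamma)\ln(1/\alpha)$ in probability, so $\liminf H/\tau\ge\alpha^{-1-\gamma}$. □

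**Lemma A4 (Short lists).** *With probability at least $1-e^{-D}$ over the matrices of a round, the following holds for all choices of the $n$ messages: every separated set of flagged directions has fewer than $k$ elements.*

**Proof.** *Step 1: few workers hit many directions.* Each vector $U_i^\top e_y$ is standard Gaussian. By Slepian's inequality and hypercontractivity, it hits all of $r$ given separated directions with probability at most

$$
\|T_{\sqrt\zeta}\mathbf 1_{[t,\infty)}\|_r^r\le\tau^{r/(1+(r-1)\zeta)}\le\tau^{r-1}\le(e^\eta\tau)^r .
$$

Let $J$ be a separated set of size $j$. The number of directions in $J$ that this vector hits has $r$th factorial moment at most $(e^\eta j\tau)^r$. Hence this number is at least $r+e^{2\eta}j\tau$ with probability at most $e^{-\eta r}$.

Call worker $i$ *heavy for $J$* if this happens for some symbol $y$. These events are independent over $i$, and each has probability at most $Ke^{-\eta r}\le\eta\tau$. By the exponential Markov inequality, more than $2n\eta\tau+3jD$ workers are heavy with probability at most $e^{-3jD}$. There are at most $e^{jD}$ sets of size $j$, and $\sum_{j\ge1}e^{-2jD}\le e^{-D}$. Thus, with probability at least $1-e^{-D}$,

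$$
\#\{i\text{ heavy for }J\}\le2n\eta\tau+3|J|D\quad\text{for every separated }J. \tag{A10}
$$

*Step 2: subsampling.* Assume (A10), and let $J$ be separated with $|J|=k$. Let $f_i$ be the largest fraction of $J$ hit by one of the vectors $U_i^\top e_y$. Put

$$
z_i=\max\{0,(1-\eta)f_i-e^{2\eta}\tau\}.
$$

Fix $x\in[\eta\tau,1]$, and let $j=\lceil2r/x\rceil\le\min\{k,3r/x\}$. Choose a uniformly random $j$-subset $J'$ of $J$. The number of hits in $J'$ by the maximizing vector of worker $i$ has mean $jf_i$ and variance at most $jf_i$. By Cantelli's inequality, with probability at least $1/2$, this number is at least

$$
jf_i-\sqrt{jf_i}\ge(1-\eta)jf_i-\frac1{4\eta}\ge(1-\eta)jf_i-r .
$$

If $z_i\ge x$, this makes worker $i$ heavy for $J'$. Averaging (A10) over $J'$ gives

$$
\#\{i:z_i\ge x\}\le4n\eta\tau+18rD/x .
$$

Integrate over $x$, using the trivial bound $n$ for $x<\eta\tau$. This gives

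$$
\frac1n\sum_iz_i\le5\eta\tau+\frac{18rD}n\ln\frac1{\eta\tau}\le6\eta\tau .
$$

Since $\eta\le1/20$, it follows that

$$
\frac1n\sum_if_i\le\frac{(e^{2\eta}+6\eta)\tau}{1-\eta}<(1+10\eta)\tau .
$$

Whatever the messages are, the left side bounds the average hit rate of the directions in $J$. Hence they cannot all be flagged. □

**Proof of Theorem 2(a).** *Parameters.* Define $\gamma$ by $(1+\gamma)^6=1+c$, and set

$$
\epsilon=\sqrt{1+c}\,\epsilon_*,\qquad\Delta=(1+\gamma)\Delta_*,\qquad t=\frac{\sqrt{2M}}{1+\gamma},\qquad\rho=\frac\Delta t .
$$

Then $\rho\to0$ and $\epsilon=(1+\gamma)\rho\sqrt{V/s}$. Take the channel of Lemma A3. Fix $\eta\le1/20$ such that $\alpha H(\rho)\ge(1+13\eta)\tau$ for large $d$. Set $T=\lceil44r^4\chi\rceil$.

We have $r=O(\ell)$ and $\ln(1/\tau)=(1+o(1))M/(1+\gamma)^2$. Hence the number of workers is $Tn\le d\chi\ell^{O(1)}/\tau\le m$ for large $d$. Since $\ln(3kT/\delta)=O(\ell)$ and $\sigma^2/\epsilon^2\le N_w/d_e$, the number of validation samples is $O(\ell^9\chi(1+N_w/d_e))$.

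*The gradient direction is flagged.* Condition on the history before a round. Suppose that $v=\nabla F(x)$ has $\|v\|\ge\epsilon$, and choose $w^*\in\mathcal N$ within $\zeta/2$ of $v/\|v\|$. Write an honest gradient as $g=v+\bar\varepsilon$. Expanding the sum of $s$ independent noise vectors gives

$$
\mathbb E\|\bar\varepsilon\|^2\le\frac Vs,\qquad\operatorname{Var}\|\bar\varepsilon\|^2\le\Big(\frac Cs+\frac2{d_e}\Big)\frac{V^2}{s^2},\qquad\frac{\mathbb E\langle\bar\varepsilon,w^*\rangle^2}{\epsilon^2}\le\frac{N_w}{sd_e}.
$$

Proposition 1 gives $N_w/s=O(\ell^2)$, so the last quantity tends to zero. By Chebyshev's inequality, with probability $1-o(1)$, uniformly in $x$,

$$
\frac{\langle g,w^*\rangle}{\|g\|}\ge\frac{(1-o(1))\|v\|}{\|v\|+(1+o(1))\sqrt{V/s}}\ge\rho .
$$

Thus each worker, independently, is honest and produces a hit on $w^*$ with probability at least $(1+12\eta)\tau$. By the Chernoff bound, $w^*$ is flagged except with probability $e^{-\eta^2n\tau}\le e^{-D}$. By maximality, the list contains some $w$ with $\langle w,w^*\rangle>\zeta$. For this direction,

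$$
\langle w,v\rangle\ge\zeta\|v\|/2. \tag{A11}
$$

*Validation and descent.* By Lemma A4, the list has fewer than $k$ elements, except with probability $e^{-D}$. The list is fixed before the validation samples are drawn. Each group mean is within $\zeta\epsilon/8$ of $\langle w,v\rangle$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy, except with probability $\delta/(3T)$. Since $e^{-D}\le\delta/(3T)$, all these events hold in every round with probability at least $1-\delta$.

On this event, (A11) shows that the algorithm stops only when $\|v\|<\epsilon$. Whenever it takes a step, we have $\hat a_w\ge\frac38\zeta\max\{\epsilon,\|v\|\}$ and $\langle w,v\rangle\ge\frac23\hat a_w$. By smoothness, the step decreases $F$ by at least

$$
\frac{\hat a_w^2}{6L}\ge\frac{\zeta^2}{43L}\max\{\epsilon^2,\ 2\mu(F(x)-\inf F)\}.
$$

The first term in the maximum allows at most $43r^4L\Gamma/\epsilon^2$ steps. If $\mu>0$, we can instead use the second term until the gap is $\epsilon^2/(2\mu)$, and the first term afterwards. This allows at most $1+43r^4(L/\mu)\ln(e+\mu\Gamma/\epsilon^2)$ steps. The smaller of the two bounds is below $T$, so the algorithm stops in time. □

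**Proof of Theorem 2(b).** Use $f(x;z)=\frac L2\|x\|^2-\langle z,x\rangle$, so that $\nabla F(x)=Lx-\theta$. Apply Theorem 1 with $\gamma=c/8$ in (A9) and $N_0=(1+4\eta)sa$. For small $\eta$ and large $d$, we have $N_0\ge N_w$ and

$$
(1-c)\epsilon_*^2\le(1-c/2)V/N_0 .
$$

By Anderson's inequality and the chi-square lower tail, every ball of this squared radius has prior probability at most $e^{-c^2d/16}$. Theorem 1 gives $I(\theta;\hat x)\le\frac d2(\eta+o(1))$. Fano's inequality therefore bounds the success probability, averaged over the prior, by

$$
\frac{I(\theta;\hat x)+\ln2}{c^2d/16}\le\frac{8\eta}{c^2}+o(1).
$$

With prior probability $1-o(1)$, we have $\|\theta\|^2\le2\epsilon_*^2$. The initial gap $\|\theta\|^2/(2L)$ is then at most $\Gamma$. Hence some permitted instance has success probability at most $8\eta/c^2+o(1)$. Since $\eta$ is arbitrarily small, the claim follows. □

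### A.4. The Exact Risk

**Proof of Theorem 3.** *Upper bound.* Here $L=\mu=1$ and $\Gamma=R^2/2$, so $\chi=O(\ell)$. Apply Theorem 2(a) with $\delta=e^{-\ell}\epsilon_*^2/R^2$, and project its output onto the ball of radius $R$. The resulting point $\hat x$ satisfies

$$
\mathbb E\|\hat x-\theta\|^2\le(1+c+o(1))V/N_w .
$$

This uses $o(N)$ validation samples. Let $\bar z$ be the mean of the remaining $N'=(1-o(1))N$ samples, drawn after all worker steps. Output

$$
\hat\theta=\frac{N_w\hat x+N'\bar z}{N_w+N'} .
$$

The error of $\bar z$ has mean zero and is independent of $\hat x$. Thus the risk is at most $(1+c+o(1))V/(N_w+N')$. Now let $c\to0$.

*Lower bound.* Apply Theorem 1 and (A9) with $N_0=(1+4\eta)sa+\eta N$. We may assume that $\|\hat\theta\|\le R$. The event $\|\theta\|>R$ contributes at most

$$
4\,\mathbb E\|\theta\|^4/R^2\le12sV/N_0^2
$$

to the Bayes risk. This is $o(V/N_1)$, because $N_1\le(1+1/\eta)N_0$ and $N_0/s\ge a\to\infty$. Therefore

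$$
\mathfrak R\ge(1-o(1))\frac V{N_1}\ge(1-o(1))\,\frac{(1-\gamma)^2}{1+5\eta}\cdot\frac V{N+N_w}.
$$

Letting $\eta\to0$ and then $\gamma\to0$ completes the proof. □
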